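\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Estimating Effective Resistance Locally without Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Lopatta, Yoshida and Goranci showed that the effective resistance between two vertices of a rapidly mixing graph can be estimated to additive error $\eps$ in time independent of the size of the graph. Their proof expands the resistance in an infinite series, truncates the series, and estimates the remaining terms by sampling random walks.

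We give a proof that uses neither a series nor probability. Our algorithm places opposite charges on the two vertices, spreads them along edges, and adds up the energy released. A single inequality bounds both its error and its cost. The algorithm is deterministic and makes $O(1/(\gamma^2\eps))$ queries, where $\gamma$ is the spectral gap, so the statement we obtain is stronger than the original one.
\end{abstract}

\section{Introduction}

The \emph{effective resistance} $R_G(s,t)$ is the energy of a unit electrical current from $s$ to $t$ when each edge of the graph $G$ is a unit resistor. It is a common measure of how close two vertices are. It also determines commute times~\cite{CRRST} and supplies the sampling probabilities for spectral sparsification~\cite{SS}.

When $G$ is very large and only a few resistances are wanted, it is natural to look for a \emph{local} algorithm, which inspects only a small part of $G$. We work in the \emph{adjacency list} model and use two kinds of constant-time queries:
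\begin{itemize}
\item a \emph{degree query} returns $\deg(v)$ for a given vertex $v$;
\item a \emph{neighbor query} returns a requested entry of the adjacency list of $v$.
\end{itemize}
Suppose that the random walk on $G$ is ergodic, and let $\lambda<1$ be the largest absolute value of its nontrivial eigenvalues. The main theorem of Peng, Lopatta, Yoshida and Goranci~\cite[Theorem 4.2]{PLYG} says that $R_G(s,t)$ can be estimated to additive error $\eps$, with probability at least $9/10$, in time and query complexity $O(\ell^4(\log\ell)/\eps^2)$, where\footnote{We round $\ell$ up to an integer that is at least $2$, so that it can count steps and $\log \ell>0$. Logarithms are natural. As in~\cite{PLYG}, the algorithm is given $\lambda$.}
\begin{equation}\label{eq:ell}
\ell=\frac{\log\bigl(4/(\eps(1-\lambda))\bigr)}{\log(1/\lambda)}.
\end{equation}
Their proof has three stages. It derives a Neumann series for $R_G(s,t)$ from an eigenvector expansion, bounds the tail of that series, and applies a concentration inequality to random-walk estimates of the first $\ell$ terms. Later work has made the last stage much more efficient, but the proofs known to us still expand, truncate and estimate. This raises a question:
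\begin{center}
\emph{Can locality be read off directly from the definition of $R_G(s,t)$ as an energy?}
\end{center}

\paragraph{Our contributions.} We show that it can.
\begin{itemize}
\item We prove the theorem of Peng et al.\ with none of the three stages. The proof consists of a one-line bound on the energy of a charge distribution, the expansion of a square, and a geometric sum. The only spectral fact it needs is the variational definition of the gap.
\item The same argument gives more. Given a lower bound $\gamma$ on the spectral gap, the algorithm makes $O(1/(\gamma^2\eps))$ queries, and its running time is larger by a logarithmic factor. It never fails, and it also works on bipartite graphs.
\end{itemize}
The whole proof is in Section~\ref{sec:push}. Peng et al.\ state their theorem together with a particular sampling algorithm. For completeness, Section~\ref{sec:sample} gives a short verification of that algorithm as well.

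\section{Related work}

Andoni, Krauthgamer and Pogrow~\cite{AKP} sampled a truncated Neumann series to solve Laplacian systems locally, and estimated resistances in regular expanders in this way. Peng et al.~\cite{PLYG} treated general degrees. Below, $\tilde O$ hides logarithmic factors.

{\it Sampling the series.} Yang and Tang~\cite{YT} let each walk serve all lengths at once, which saves a factor of $\ell$. Kwok, Wei and Yang~\cite[Theorem 1.4]{KWY} obtain a cubic dependence on the truncation length for general row diagonally dominant systems. These are the simplest earlier routes to the theorem that we know. Both need the series, a tail bound and a sampling analysis.

{\it Pushing along the series.} The algorithms of~\cite{CWW,YLLW,KWY} combine sampling with deterministic \emph{push} operations, keeping a separate residual vector for each term of the truncated series. The closest result to ours is~\cite[Theorem 1.7]{KWY}, which uses pushes alone and gives deterministic time $\tilde O(\gamma^{-3}\eps^{-1})$. Cui, Wei and Yang~\cite{CWY} reduce the problem to powers of the PageRank operator. They reach randomized time $\tilde O(\gamma^{-4/3}\eps^{-2/3})$ and determine the query complexity up to logarithmic factors. Their algorithm is faster than ours, whose merit is the brevity of its proof.

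{\it Relaxation and chip-firing.} The tools we use are classical. Clearing a residual one coordinate at a time is Southwell's relaxation method~\cite{Sou}. The threshold rule $|r(v)|\ge\theta\deg(v)$ comes from the PageRank algorithm of Andersen, Chung and Lang~\cite{ACL}, and pushes are viewed as coordinate descent on a quadratic in~\cite{FRSCM,AGL}. Our move is a signed chip-firing move. Bj\"orner, Lov\'asz and Shor~\cite{BLS} bounded the length of a chip-firing game by means of a Laplacian eigenvalue, and Baker and Shokrieh~\cite{BS} studied how firing changes the energy. Measuring the progress of local updates by energy is also the basis of the Laplacian solver in~\cite{KOSZ}, and halving a threshold is the scaling idea of Edmonds and Karp~\cite{EK}. What we add is the observation that these tools, applied to one signed residual with no teleportation, already prove the theorem.

\section{Preliminaries}

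Let $G=(V,E)$ be a connected, simple, undirected graph on $n\ge2$ vertices. We write $\mat A$ for its adjacency matrix, $\mat D$ for its diagonal matrix of degrees, $\mat L=\mat D-\mat A$ for its Laplacian, and $\mat L^\dagger$ for the pseudo-inverse of $\mat L$. Vectors are rows, $\1_v$ is the indicator vector of $v$, and $\chi_{s,t}=\1_s-\1_t$.

A \emph{charge} is a vector $r\in\mathbb R^V$ whose entries sum to zero. Since $G$ is connected, the kernel of $\mat L$ consists of the constant vectors. Hence every charge satisfies $r\mat L^\dagger\mat L=r$.

\begin{definition}
The \emph{energy} of a charge $r$ is $\En(r):=r\mat L^\dagger r^\top\ge0$. The \emph{effective resistance} between $s$ and $t$ is $R_G(s,t):=\En(\chi_{s,t})$.
\end{definition}

\paragraph{The spectral gap.} Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of the transition matrix $\mat P=\mat D^{-1}\mat A$, and let $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. The walk is ergodic exactly when $\lambda<1$. The \emph{spectral gap} $1-\lambda_2$ has the usual Rayleigh quotient description~\cite[Chapter 1]{Chung}:
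\begin{equation}\label{eq:gap}
x\mat Lx^\top\ \ge\ (1-\lambda_2)\sum_v\deg(v)\,x(v)^2
\qquad\text{whenever}\quad\sum_v\deg(v)\,x(v)=0.
\end{equation}

\section{The Local Algorithms}

\subsection{An algorithm based on releasing energy}\label{sec:push}

\paragraph{High-level idea.} We start from the charge $\chi_{s,t}$, whose energy is the number we want. A vertex that holds a lot of charge relative to its degree passes some of it to its neighbors. Although we cannot compute the energy locally, we can compute the amount by which such a move lowers it, and we add up these amounts. A thinly spread charge has little energy. This tells us that little is missing from the total. It also tells us that few further moves are possible, since each move uses up energy.

\begin{assumption}\label{ass}
The algorithm is given a number $\gamma$ with $0<\gamma\le1-\lambda_2$, and $0<\eps<2/\gamma$.
\end{assumption}

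The upper bound on $\eps$ loses nothing. Lemma~\ref{lem:energy} below shows that $R_G(s,t)\le2/\gamma$, so for larger $\eps$ we can answer $0$ without any queries.

\paragraph{The algorithm: \textsc{EstEff-Push}.}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the deterministic algorithm \textsc{EstEff-Push} (Algorithm~\ref{alg:push}) returns a number $\hat\delta$ with
\[
R_G(s,t)-\eps\le\hat\delta\le R_G(s,t).
\]
It makes $O(W)$ queries and runs in time $O(W\log W)$, where $W=32/(\gamma^2\eps)$.
\end{theorem}

The theorem of Peng et al.\ follows, with success probability $1$ and without the factor $\log\ell$.

\begin{corollary}\label{cor:main}
If the random walk on $G$ is ergodic, then $R_G(s,t)$ can be estimated deterministically to additive error $\eps$ with time and query complexity $O(\ell^4/\eps^2)$, where $\ell$ is given by~\eqref{eq:ell}.
\end{corollary}

\begin{algorithm}[ht]
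\caption{\textsc{EstEff-Push}$(G,\gamma,\eps,s,t)$}\label{alg:push}
\DontPrintSemicolon
$r\gets\chi_{s,t}$, \ $\hat\delta\gets0$, \ $\theta\gets1$\;
\While{$\theta>\gamma\eps/2$}{
  $\theta\gets\theta/2$\;
  \While{some vertex $v$ has $|r(v)|\ge\theta\deg(v)$}{
    $q\gets\theta\cdot\operatorname{sign}r(v)$\;
    $\hat\delta\gets\hat\delta+2q\,r(v)-q^2\deg(v)$\;
    $r\gets r-q\1_v\mat L$ \tcp*{$v$ sends $q$ to each neighbor}
  }
}
\Return{$\hat\delta$}
\end{algorithm}

We call an iteration of the outer loop a \emph{phase}, and an iteration of the inner loop a \emph{push} at $v$. The \emph{cost} of a push at $v$ is $\deg(v)$.

\paragraph{Proof of Theorem~\ref{thm:main}.} We begin with the energy bound. For $r=\chi_{s,t}$ it is a familiar bound on commute times~\cite[Corollary 3.3]{Lov}.

\begin{lemma}\label{lem:energy}
Every charge $r$ satisfies $\displaystyle\En(r)\le\frac1\gamma\sum_v\frac{r(v)^2}{\deg(v)}$.
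\end{lemma}
\begin{proof}
Add a constant vector to $r\mat L^\dagger$ to obtain $x$ with $\sum_v\deg(v)x(v)=0$. Then $x\mat L=r$, and both $rx^\top$ and $x\mat Lx^\top$ equal $\En(r)$. By~\eqref{eq:gap} and the inequality $2ay-by^2\le a^2/b$ for $b>0$,
\[
\En(r)=2rx^\top-x\mat Lx^\top\le\sum_v\Bigl(2r(v)x(v)-\gamma\deg(v)x(v)^2\Bigr)\le\sum_v\frac{r(v)^2}{\gamma\deg(v)}.\qedhere
\]
\end{proof}

A push preserves the sum of the entries of $r$, so $r$ is always a charge.

\begin{claim}\label{claim:push}
A push at $v$ does not increase $\|r\|_1$. It lowers $\En(r)$ by exactly the amount that it adds to $\hat\delta$, and this amount is at least $\theta^2\deg(v)$.
\end{claim}
\begin{proof}
The push lowers $|r(v)|$ by $\theta\deg(v)$, and it raises $|r(u)|$ by at most $\theta$ at each of the $\deg(v)$ neighbors $u$. This gives the first statement. Next, since $r\mat L^\dagger\mat L=r$ and $\mat L\mat L^\dagger\mat L=\mat L$,
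\[
\En(r-q\1_v\mat L)=\En(r)-2q\,r(v)+q^2\deg(v).
\]
Finally, $q\,r(v)=\theta|r(v)|\ge\theta^2\deg(v)$ and $q^2=\theta^2$.
\end{proof}

By the claim, $\|r\|_1\le2$ and $\hat\delta+\En(r)=R_G(s,t)$ hold at the start and after every push. At the start, and again at the end of each phase, every vertex has $|r(v)|\le\theta\deg(v)$. At these moments Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:key}
0\le\En(r)\le\frac{\theta\|r\|_1}{\gamma}\le\frac{2\theta}{\gamma}.
\end{equation}

\emph{Cost.} By~\eqref{eq:key}, applied to the previous threshold $2\theta$, the phase with threshold $\theta$ begins with energy at most $4\theta/\gamma$. Each unit of cost uses up at least $\theta^2$ of this energy. So the phase ends, and it costs at most $4/(\gamma\theta)$. The last threshold $\theta_*$ satisfies $\gamma\eps/4<\theta_*\le\gamma\eps/2$, so the total cost is at most
\[
\frac{4}{\gamma\theta_*}\Bigl(1+\frac12+\frac14+\cdots\Bigr)\le\frac{32}{\gamma^2\eps}=W.
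\]

\emph{Error.} When the algorithm stops, \eqref{eq:key} gives $0\le R_G(s,t)-\hat\delta=\En(r)\le2\theta_*/\gamma\le\eps$.

\emph{Implementation.} We store $r(v)$ and $\deg(v)$ only for $s$, $t$ and the neighbors of pushed vertices, since $r$ vanishes elsewhere. We keep these at most $W+2$ records in two balanced search trees, one ordered by vertex name and one by $|r(v)|/\deg(v)$. A push at $v$ then takes $O(\deg(v))$ queries and tree operations, and the test of the inner loop takes one tree operation. There are $O(\log W)$ phases, so we use $O(W)$ queries and $O(W\log W)$ time. The values $r(v)$ and $\hat\delta$ are multiples of $\theta_*^2$ with $O(\log W)$ bits, so the arithmetic is exact. This proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\gamma=1-\lambda$. As noted above, we may assume $\eps\gamma<2$. The numerator of~\eqref{eq:ell} is then at least $\log2>1/2$, and the denominator is at most $1/\lambda-1=\gamma/\lambda$. Hence $\ell\ge\lambda/(2\gamma)$, that is, $1/\gamma\le2\ell+1$. So $W=O(\ell^2/\eps)$, and $W\log W\le W^2=O(\ell^4/\eps^2)$.
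\end{proof}

We remark that the corollary does not even need search trees, because scanning an unsorted list of the records already gives time $O(W^2)$.

\subsection{The algorithm based on sampling walks}\label{sec:sample}

The proof of the theorem is complete, and it does not depend on this subsection. Here we check that the same guarantee holds for the specific algorithm \textsc{EstEff-TranProb} of~\cite{PLYG}. That algorithm keeps one advantage over ours: it stores only a few counters.

Let $\gamma=1-\lambda>0$, $N=\lceil40\ell^2\log(80\ell)/\eps^2\rceil$ and $f=\chi_{s,t}\mat D^{-1}$. For each $i=0,\dots,\ell-1$, the algorithm runs $N$ walks of length $i$ from $s$ and $N$ from $t$, all independently. It sums $f$ over the endpoints of the walks from $s$, subtracts the same sum for the walks from $t$, and divides by $N$. Call the result $\hat\delta$. The running time is $O(N\ell^2)=O(\ell^4(\log\ell)/\eps^2)$.

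\begin{claim}
With probability at least $9/10$, we have $|\hat\delta-R_G(s,t)|\le\eps$.
\end{claim}
\begin{proof}
Let $x$ be the vector from the proof of Lemma~\ref{lem:energy} for $r=\chi_{s,t}$. Then $f^\top=(\mat I-\mat P)x^\top$, so the mean telescopes:
\[
\mathbb E\,\hat\delta=\sum_{i=0}^{\ell-1}\chi_{s,t}\mat P^i(\mat I-\mat P)x^\top=R_G(s,t)-\chi_{s,t}\mat P^\ell x^\top.
\]
Put $y=x\mat D^{1/2}$. By~\eqref{eq:gap} and Lemma~\ref{lem:energy}, $\gamma\|y\|_2^2\le R_G(s,t)\le2/\gamma$. Moreover, $y$ is orthogonal to the top eigenvector $(\sqrt{\deg(v)})_{v\in V}$ of the symmetric matrix $\mat Q=\mat D^{1/2}\mat P\mat D^{-1/2}$. Therefore
\[
|\chi_{s,t}\mat P^\ell x^\top|=|\chi_{s,t}\mat D^{-1/2}\mat Q^\ell y^\top|\le\sqrt2\,\lambda^\ell\|y\|_2\le2\lambda^\ell/\gamma\le\eps/2.
\]
Since $\hat\delta$ is a sum of $2\ell N$ independent terms in $[-1/N,1/N]$, its variance is at most $2\ell/N$. By Chebyshev's inequality, it is more than $\eps/2$ from its mean with probability at most $8\ell/(N\eps^2)\le1/10$.
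\end{proof}

\section{Conclusion}

We have reproved the local estimation theorem of Peng et al.\ by keeping account of a single energy. The resulting algorithm is deterministic and depends only on the gap $1-\lambda_2$. Its error and its cost both follow from inequality~\eqref{eq:key}. It would be interesting to know whether the faster randomized bounds of~\cite{CWY} have an equally short proof.

\begin{thebibliography}{99}

\bibitem{ACL} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem{AKP} A.~Andoni, R.~Krauthgamer, and Y.~Pogrow. On solving linear systems in sublinear time. In \emph{ITCS}, 2019. arXiv:1809.02995.

\bibitem{AGL} K.~Avrachenkov, L.~Gregoris, and N.~Litvak. Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391, 2026.

\bibitem{BS} M.~Baker and F.~Shokrieh. Chip-firing games, potential theory on graphs, and spanning trees. \emph{J. Combin. Theory Ser. A} 120, 2013. arXiv:1107.1313.

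\bibitem{BLS} A.~Bj\"orner, L.~Lov\'asz, and P.~W. Shor. Chip-firing games on graphs. \emph{European J. Combin.} 12, 1991.

\bibitem{CRRST} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Computational Complexity} 6(4), 1996.

\bibitem{Chung} F.~R.~K. Chung. \emph{Spectral Graph Theory}. American Mathematical Society, 1997.

\bibitem{CWW} G.~Cui, H.~Wang, and Z.~Wei. Mixing time matters: Accelerating effective resistance estimation via bidirectional method. In \emph{KDD}, 2025. arXiv:2503.02513.

\bibitem{CWY} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem{EK} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM} 19(2), 1972.

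\bibitem{FRSCM} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and M.~W. Mahoney. Variational perspective on local graph clustering. \emph{Math. Program.} 174, 2019.

\bibitem{KOSZ} J.~A. Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In \emph{STOC}, 2013. arXiv:1301.6628.

\bibitem{KWY} T.~C. Kwok, Z.~Wei, and M.~Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.

\bibitem{Lov} L.~Lov\'asz. Random walks on graphs: A survey. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol.~2, 1993.

\bibitem{PLYG} P.~Peng, D.~Lopatta, Y.~Yoshida, and G.~Goranci. Local algorithms for estimating effective resistance. In \emph{KDD}, pages 1329--1338, 2021. arXiv:2106.03476.

\bibitem{Sou} R.~V. Southwell. \emph{Relaxation Methods in Engineering Science}. Oxford University Press, 1940.

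\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40(6), 2011.

\bibitem{YT} R.~Yang and J.~Tang. Efficient estimation of pairwise effective resistance. \emph{Proc. ACM Manag. Data} 1(1), Article 16, 2023. arXiv:2312.06123.

\bibitem{YLLW} Y.~Yang, R.-H. Li, M.~Liao, and G.~Wang. Improved algorithms for effective resistance computation on graphs. In \emph{COLT}, 2025. arXiv:2507.04674.

\end{thebibliography}
\end{document}
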